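# The Exact Detection-Time Exponent of Substitution-Robust Distortion-free Watermarks with Random Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuditipudi, Thickstun, Hashimoto and Liang asked whether the tension among detection cost, robustness and multi-query distortion-freeness of language model watermarks is fundamental. We determine the exact exponent of this trade-off for substitution attacks made without the key. We assume that the vocabulary is fixed, the key is a string of uniform bits with no precomputed index, and the generator reads $T^{o(1)}$ key bits per response. Here $T$ is the number of queries over which the watermark must be statistically distortion-free.

The optimal detection cost is then $T^{\theta+o(1)}$, where $\theta$ is a ratio of two conditional mutual informations, optimized over a single token. The lower bound allows adaptive, computationally unbounded detectors. The matching watermark is stateless, applies to every autoregressive model and needs $O(\log T)$ tokens.

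For example, consider text of watermark potential at least $\alpha\le 1/2$ and attacks that replace at most a $\delta<\alpha$ fraction of tokens without raising their average probability. Then $\theta=1-(1-\delta/\alpha)^2$. The results are asymptotic and the constants are large.

## 1 Introduction

A language model provider answers many prompts under one watermark key, and a moderator checks many documents against that key. Together they would like a watermark that is:

1. **distortion-free**: $T$ responses are jointly close in total variation to ordinary samples;
2. **agnostic**: detection needs neither the model nor the prompt;
3. **robust**: detection survives corruption of a constant fraction of the text;
4. **fast**: the cost of detection grows slowly with $T$.

The watermarks of Kuditipudi et al. [1] have the first three properties. Their detector scans the whole key, whose length must grow faster than $T^2$, or linearly in $T$ if the provider keeps a counter. The hashing-based watermark of Christ, Gunn and Zamir [2] is fast, but needs an intact window whose length grows with $T$. Section 4.1 of [1] asks whether some such compromise is unavoidable.

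We answer this question for random keys, efficient generators and substitution attacks. Choose a random position of the response. Let $S$ be the model's next-token distribution there, $Y$ the generated token and $Z$ the published token. We show that the optimal cost of detection is $T^{\theta+o(1)}$, with

$$
\theta=\inf_U\frac{I(U;S,Y\mid Z)}{I(U;Y\mid S)}. \tag{1}
$$

The infimum is over randomized functions $U$ of $(S,Y)$. If the law of $(S,Y,Z)$ is only known to lie in a compact class, one watermark attains the largest exponent in that class.

To interpret (1), think of $U$ as one symbol of an address into the key. The denominator measures how unpredictable that symbol is to a user who knows the model, and an address must accumulate $\log T$ of it. The numerator measures how much of the symbol the detector must guess. Hashing the text corresponds to $U=Y$. Aligning the text with a key sequence corresponds to taking $U$ independent of $S$. The optimum generally uses a noisy function of both the token and its distribution.

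Within this setting, the formula has three consequences.

- **Sublinear detection is possible whenever detection is possible.** We have $\theta<1$ exactly when $Z$ carries information about $Y$ beyond $S$.
- **The birthday bound is not a barrier.** Our stateless watermark matches a lower bound that also applies to providers with a query counter.
- **Watermark potential determines the worst-case cost in two natural classes.** This quantity was introduced in [1] to bound statistical power. Besides the formula in the abstract, we obtain $\theta=(1-\rho^2)/(1-\rho^2+2\alpha\rho^2)$ for binary text of potential at least $\alpha$ under random flips with correlation $\rho$.

Section 2 gives the results and the construction, and Section 3 discusses their scope. We defer the longer proofs to the appendices.

### 1.1 Related work

The closest lower bound is due to Garg, Gunn and Wang [3], with concurrent work by Döttling, Müller and Rajasree [4]. They show that a random oracle cannot yield pseudorandom codes robust to constant noise. Wang et al. [5] prove related separations for edit channels. These results concern uniform codewords, and they rule out security against all polynomial query budgets without identifying the best polynomial.

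Our lower bound shares their outline: learn the frequently read key positions, as in [6, 7], test the responses for dependence on those positions, and resample the rest. We add an entropy inequality that gives the sharp exponent and accounts for the detector's ignorance of the model. For uniform bits flipped with probability $\delta$, it gives $4\delta(1-\delta)$.

Pseudorandom codes [8, 9, 10] achieve computational versions of all four properties under structured hardness assumptions. Our guarantees are statistical and unconditional.

Our construction borrows several ideas. Reading text until it has supplied enough entropy to select a key comes from [2]. Robust hashes have been used to select watermark keys, for example in [11]. We bound the detector's search using the Poisson matching lemma of Li and Anantharam [12]. Our key-reuse lemma is akin to the statistical uniformity of a few permuted codewords in [10], and packets are hidden at random positions in [5].

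Expressions like (1) also occur elsewhere. The quantity $1-\theta$ is the one-auxiliary-variable form of a constant that Liu, Cuff and Verdú [13] use for secret key agreement, with $S$ as the eavesdropper. For uniform bits it is the strong data processing constant $\rho^2$ [14], and $1-\rho^2$ is a known query exponent for near neighbor search with near-linear space [15]. Our tensorization uses comparison with an erasure channel, as in [16]. The choice of $U$ in our closed forms follows Costa's dirty-paper coding [17].

## 2 Methodology and theoretical analysis

Fix a vocabulary $\mathcal V=[N]$ with $N\ge2$. Logarithms are natural unless marked otherwise. As in [1], we absorb the prompt into the model, so a query is an arbitrary autoregressive model $p$. The protocol is as follows.

0. The provider and detector share a finite string $\xi$ of independent uniform bits, with random access.
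1. The user submits $p$.
2. The provider returns $Y=\mathtt{generate}(\xi,p)\in\mathcal V^m$, reading at most $G\ge1$ bits of $\xi$.
3. The user publishes $Z\in\mathcal V^m$, an arbitrary randomized function of $(p,Y)$.
4. The detector runs $\mathtt{detect}(\xi,Z)$, reading at most $Q\ge1$ bits of $\xi$, and accepts or rejects.

### 2.1 Protocol details

Both methods may use private coins and choose their reads adaptively. The generator keeps no state between queries. Our lower bound counts only key bits read. Our upper bound counts running time, with unit cost for arithmetic and for evaluating fixed functions.

**Definition 1.** The *$T$-query distortion* is the largest total variation distance between $T$ watermarked responses and $T$ ordinary responses, over users who choose their queries adaptively. The *false positive rate* is the largest acceptance probability of a fixed text.

### 2.2 Terminology: profiles and the detection exponent

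Write $S_i=p(\cdot\mid Y_{<i})$. Let $\widehat P$ be the empirical distribution of the triples $(S_i,Y_i,Z_i)$ on the compact space $\Delta(\mathcal V)\times\mathcal V^2$. We give distributions on this space the weak topology.

**Definition 2.** The *miss rate* on a set $\mathcal O$ of distributions is the supremum, over models and attacks, of
$$\mathbb P(\widehat P\in\mathcal O\text{ and }\mathtt{detect}\text{ rejects}).$$

This definition imposes no independence across positions on either the model or the attack.

**Definition 3.** A *profile* is a law $P$ of $(S,Y,Z)$ with $P(Y=y\mid S)=S(y)$. Write $X=(S,Y)$. The *exponent* $\theta(P)$ is the largest $\theta\in[0,1]$ such that
$$\theta\, I(U;Y\mid S)\le I(U;X\mid Z)$$
for every finite-valued $U$ for which $U-X-Z$ is a Markov chain. For a set of profiles, let $\theta(\mathcal P)=\sup_{P\in\mathcal P}\theta(P)$.

By the chain rule, the defining inequality is equivalent to
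$$I(U;Z)\le I(U;S)+(1-\theta)I(U;Y\mid S).\tag{2}$$

Each profile defines a *memoryless experiment*. Draw $S_1,\dots,S_m$ independently from $P$ and submit their product as the model. Then draw each $Z_i$ independently from $P(\cdot\mid S_i,Y_i)$.

Call $P$ *informative* if $I(Y;Z\mid S)>0$. If it is not, the user in this experiment can produce $Z$ without reading the response, so no watermark survives.

**Lemma 1.** *A profile $P$ is informative if and only if $\theta(P)<1$.*

*Proof.* If $P$ is not informative, then $U-S-Z$ is a Markov chain and (2) holds with $\theta=1$. Otherwise $F=P(z\mid S,Y)-P(z\mid S)$ is nonzero in $L^2$ for some $z$. Let $U$ be a sign with conditional mean $F$. It is independent of $S$, while $\mathbb E[U\mathbf 1\{Z=z\}]=\mathbb EF^2>0$. Thus (2) fails at $\theta=1$. ∎

Our main result is the following.

**Theorem 1.** *Let $\mathcal P$ be a nonempty compact set of informative profiles. Then $\theta(\mathcal P)<1$, and the following hold.*

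*(a) For every $\tau\in(\theta(\mathcal P),1)$ there is an open set $\mathcal O\supset\mathcal P$ and, for all large $T$, a watermark with:*

- *text length $m=\Theta(\log T)$ and key length polynomial in $T$;*
- *generation time and $G$ polylogarithmic in $T$, using one model call per token;*
- *detection time and $Q$ at most $T^\tau$;*
- *one-query distortion zero and $T$-query distortion at most $1/T$;*
- *false positive rate at most $T^{-2}$ and miss rate $o(1)$ on $\mathcal O$.*

*(b) Let $\mathcal O\supset\mathcal P$ be open. Consider watermarks indexed by $T$, with $m\to\infty$ and $G=T^{o(1)}$. If their $T$-query distortion, false positive rate and miss rate on $\mathcal O$ are each at most $1/4$, then*
$$Q\ge T^{\theta(\mathcal P)-o(1)}.$$

We can evaluate the exponent in terms of the *watermark potential* $\mathbb E[1-S(Y)]$. We defer the proof to Appendix C.

**Theorem 2.** *Let $0<\alpha\le1/2$.*

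*(a) Let $N\ge2$ and $0<\delta<\alpha$. Let $\mathcal P$ consist of all profiles satisfying*
$$\mathbb E[1-S(Y)]\ge\alpha,\qquad \mathbb P(Z\ne Y)\le\delta,\qquad \mathbb E S(Z)\le\mathbb E S(Y).\tag{3}$$
*Then*
$$\theta(\mathcal P)=1-(1-\delta/\alpha)^2.$$
*Without the third condition, the exponent lies between this value and $2\delta/\alpha$.*

*(b) Let $N=2$, $0<\delta<1/2$ and $\rho=1-2\delta$. Let $\mathcal P$ consist of all profiles of potential at least $\alpha$ in which $Y$ is flipped independently with probability $\delta$. Then*
$$\theta(\mathcal P)=\frac{1-\rho^2}{1-\rho^2+2\alpha\rho^2}.$$

Both classes are compact, so Theorem 1 applies to them.

In case (a), the conditions can be checked on the text itself. The distributions that satisfy (3) but lie outside $\mathcal O$ form a compact set containing no profile. Hence there are finitely many continuous functions $\chi$, each with $\sum_y s(y)\chi(s,y)=0$, such that every distribution in that set gives some $\chi$ a mean above a fixed positive constant. By Azuma's inequality, $\widehat P$ falls in that set with probability $o(1)$. So for every model and attack, the probability that $\widehat P$ satisfies (3) and our detector rejects is $o(1)$.

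### 2.3 Watermarking via noisy addresses

The generator computes a noisy address from a prefix of the response. The part of the key stored at that address then watermarks the suffix. The detector tries the addresses that are plausible given the corrupted prefix.

**Filters.** A *filter* consists of a finite alphabet $\mathcal A$ and strictly positive probability kernels $f(u\mid s,y)$ and $g(u\mid z)$ on $\mathcal A$, with $f$ continuous. Put $f(u\mid s)=\sum_y s(y)f(u\mid s,y)$ and
$$a(u,s,y)=\log\frac{f(u\mid s,y)}{f(u\mid s)},\qquad b(u,s,y,z)=\log\frac{f(u\mid s,y)}{g(u\mid z)}.$$
Let $A(s,y)$ and $B(s,y,z)$ be the means of $a$ and $b$ under $u\sim f(\cdot\mid s,y)$. They are continuous, and they are nonnegative because they are relative entropies.

**Lemma 2.** *For $\theta_0\in(0,1]$, we have $\theta(P)<\theta_0$ if and only if some filter satisfies $\mathbb E_P[\theta_0A-B]>0$.*

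*Proof.* If $U$ is drawn from $f$, then $\mathbb E_PA=I(U;Y\mid S)$ and $\mathbb E_PB\ge I(U;X\mid Z)$. Equality holds when $g$ is the conditional law of $U$ given $Z$. It remains to check that $f$ can be taken continuous and positive. By Lusin's theorem, every measurable kernel is an almost sure limit of such kernels. Both informations converge by bounded convergence. ∎

In particular, $\theta$ is upper semicontinuous. It attains its maximum on $\mathcal P$, and Lemma 1 gives $\theta(\mathcal P)<1$.

Fix $\theta_0\in(\theta(\mathcal P),\tau)$ and put $\varepsilon=(\tau-\theta_0)/5$. By compactness, there are finitely many filters and a $\gamma\in(0,1)$ such that the open set
$$\mathcal O=\{\nu:\ \mathbb E_\nu[\theta_0A-B]>3\gamma\text{ for one of these filters}\}$$
contains $\mathcal P$.

**Parameters.** We choose the remaining parameters in the following order.

1. Let $C_0\ge2$ be an integer bounding $|\mathcal A|$, $|e^a-1|$ and $|\theta_0A-B|/\gamma$ for all the chosen filters.
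2. A *plan* $j$ consists of a filter, a letter $u\in\mathcal A$, and a cut $t_j\in\{m/C_0,\dots,(C_0-1)m/C_0\}$. The number $K$ of plans is a constant. Define
$$\varphi_j(s,y)=\frac{e^{a(u,s,y)}-1}{C_0},\qquad\psi_j(z)=g(u\mid z).$$
Both are bounded by one in absolute value, and $\sum_ys(y)\varphi_j(s,y)=0$.
3. Put $\eta=\gamma/(2KC_0^2)$, $r=\lceil3/\varepsilon\rceil$, $k=\lceil\log\log T\rceil$ and $\Lambda=(1+\varepsilon)\log T$. Let $L$ be the least multiple of $C_0$ that is at least $6\eta^{-2}\log T$.
4. Fix a code $\mathcal C\subset\{\pm1\}^L$ of size at most $T^\varepsilon$ in which any $\lceil c_0L\rceil$ coordinates of a uniform codeword are independent and uniform. Here $c_0>0$ is a constant (see Appendix A.1).
5. Let $M\ge2^r$ be a constant power of two with $2(2^r/M)^{c_0}\le e^{-6}$ and $\gamma LM\ge2\Lambda$. Set $m=LM$, and divide $[m]$ into $L$ consecutive *blocks* of length $M$.

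**The key.** For each plan $j$, the key holds a uniform ordering of $[t_j]$. We divide this ordering into $\lfloor t_j/k\rfloor$ *groups* of $k$ positions and discard the remainder. For each group $d$ and word $w\in\mathcal A^k$, the key holds a *clock* $E_{d,w}\sim\mathrm{Exp}(1)$. Appendix A.3 shows that $O(\log T)$ bits per random variable suffice.

An *address* is a plan together with words for an initial sequence of its groups. For each address, the key holds a *section*. This consists of a uniform position $J_\ell$ in each block $\ell$, called its *slot*, and a uniform sign $\pi_\ell$ for each block. All these variables are independent. There are $e^{O(m)}=T^{O(1)}$ addresses.

To *draw a sign vector* $\sigma\in\{\pm1\}^m$ from a section, privately choose a uniform $c\in\mathcal C$ and set $\sigma_{J_\ell}=\pi_\ell c_\ell$. Fill the other positions with private uniform signs.

> **Algorithm 1: watermarked text generation.** For $i=1,\dots,m$:
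>
> 1. Sample $Y_i=y$ with probability
> $$S_i(y)\Big(1+\frac1K\sum_{j:\,t_j<i}\sigma^j_i\,\varphi_j(S_i,y)\Big).\tag{4}$$
> 2. For each plan $j$ with $t_j=i$:
>    - For each group $d$, let $f_d$ be the product of the laws $f(\cdot\mid S_h,Y_h)$ over its positions $h$. Set $W_d=\arg\min_wE_{d,w}/f_d(w)$.
>    - Let $a_d$ be the sum of $a(W_{d,h},S_h,Y_h)$ over the group. Let $D$ be the first index with $a_1+\dots+a_D\ge\Lambda$.
>    - Draw $\sigma^j$ from the section at address $(j,W_1,\dots,W_D)$. If no such $D$ exists, use a fresh private section.

> **Algorithm 2: watermarked text detection.** For each plan $j$:
>
> 1. For each group $d$, let $g_d$ be the product of the laws $g(\cdot\mid Z_h)$. Rank the words by increasing $E_{d,w}/g_d(w)$, starting from rank one.
> 2. Enumerate the addresses of plan $j$ whose ranks have product at most $T^{\theta_0+2\varepsilon}$.
> 3. Accept if, for the section at one of these addresses and some $c\in\mathcal C$,
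> $$\sum_{\ell>t_j/M}\pi_\ell c_\ell\,\psi_j(Z_{J_\ell})\ge\eta L.\tag{5}$$
>
> Reject if no plan accepts.

Since $|\mathcal A|^k$ is polylogarithmic in $T$, so is the cost of generation.

**Lemma 3.** *For large $T$, detection takes time at most $T^\tau$ and has false positive rate at most $T^{-2}$.*

*Proof.* The number of $D$-tuples of positive integers with product at most $R$ is at most
$$\sum_{n_1,\dots,n_D\ge1}\Big(\frac{R}{n_1\cdots n_D}\Big)^{1+\varepsilon}=R^{1+\varepsilon}\zeta(1+\varepsilon)^D.$$
Here $D\le m/k=o(\log T)$, so a depth-first search enumerates the addresses in time $T^{\theta_0+3\varepsilon+o(1)}$. Trying all codewords brings the time to $T^{\theta_0+4\varepsilon+o(1)}\le T^\tau$.

For a fixed text, the enumerated addresses are independent of the sections. By Hoeffding's inequality applied to $\pi$, each test (5) passes with probability at most $e^{-\eta^2L/2}\le T^{-3}$. There are at most $T$ tests. ∎

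### 2.4 Handling multiple queries

No model can make a particular address likely.

**Lemma 4.** *Fix the orderings, the clocks and an address. An ordinary sample from any model produces that address with probability at most $T^{-1-\varepsilon}$.*

*Proof.* The address assigns fixed letters $u_h$ to a fixed set of distinct positions. Each factor $e^{a(u_h,S_h,Y_h)}$ has mean one given $Y_{<h}$, so their product has mean one. Producing the address requires the product to be at least $e^\Lambda$. Apply Markov's inequality. ∎

Addresses can still collide among $T$ responses. Excluding all collisions would require doubling $\Lambda$, which doubles the exponent. We instead make a bounded number of reuses harmless, by hiding the codeword in secret slots.

**Lemma 5.** *The joint law of $r$ sign vectors drawn from one section is within total variation distance $T^{-3}$ of uniform.*

**Lemma 6.** *The one-query distortion is zero, and the $T$-query distortion is at most $2K/T^2$.*

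We defer the proofs to Appendices A.1 and A.2.

### 2.5 Robustness to substitutions, insertions and deletions

An attack may concentrate on any part of the text. We show in Appendix A.3 that, whenever $\widehat P\in\mathcal O$, some cut leaves both a cheap address before it and a detectable signal after it.

**Lemma 7.** *The miss rate on $\mathcal O$ is $o(1)$.*

Lemmas 3, 6 and 7 prove Theorem 1(a). The short text length also gives some tolerance to edits that shift positions.

**Corollary 1.** *In Theorem 1(a), the detector can be extended to documents of any length $n$, with time $O(nT^\tau)$ and false positive rate at most $n/T$. For some constant $\eta_0>0$, the miss guarantee holds whenever the document contains a substring within edit distance $\eta_0m$ of $Z$.*

*Proof.* Use the watermark for some $\tau'\in(\theta(\mathcal P),\tau)$. For each starting point, test every length-$m$ string within edit distance $\eta_0m$ of a substring starting there. There are $\exp(O(\eta_0\log(1/\eta_0)m))$ of these. For small $\eta_0$, this is at most $T^{(\tau-\tau')/2}$. ∎

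### 2.6 A matching lower bound

The lower bound holds for every text length and key length. It uses only a user who repeats one query.

**Theorem 3.** *Let $P$ be a profile with $P(z\mid s,y)\ge w>0$ for all $s,y,z$. Let $0<\theta'<\theta(P)$ and $\beta>0$. There is a constant $C=C(P,\theta',\beta)$ with the following property. Suppose a watermark has $T$-query distortion $\varepsilon_0$ and false positive rate $\varepsilon_1$, and accepts in the memoryless experiment with probability at least $\varepsilon_0+\varepsilon_1+\beta$. Then*
$$Q\,(2G)^C\ge T^{\theta'}.$$
*This remains true if the generator is told the query number in $[T]$, with the acceptance probability averaged over that number.*

We defer the proof to Appendix B. It first shows that the generator and detector must both read a key position that is hard to predict from the model. It then shows that the corrupted text leaves a $\theta'$ fraction of that position's entropy undetermined.

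*Proof of Theorem 1(b).* Fix $P\in\mathcal P$. Form $P'$ by replacing $Z$ with a uniform token with a small positive probability, so that $P'\in\mathcal O$. By (2) and data processing, $\theta(P')\ge\theta(P)$.

With an ordinary response in the memoryless experiment for $P'$, we have $\widehat P\in\mathcal O$ with probability $1-o(1)$. We need to transfer this to watermarked responses.

Given $S=(S_1,\dots,S_m)$, let $e_S(y)$ be the probability that the attack takes $y$ outside $\mathcal O$. Let $e=\mathbb E e_S(Y)$ under watermarking. The acceptance probability is at least $3/4-e$. Appendix B.2 proves Theorem 3 under the weaker hypothesis
$$\mathbb P(\text{accept or }\widehat P\notin\mathcal O)\ge\varepsilon_0+\varepsilon_1+e_0+\beta,\tag{6}$$
where $e_0$ is the probability that $\widehat P\notin\mathcal O$ for an ordinary response. This hypothesis does not involve $e$. Its left side is at least $3/4$, and $e_0=o(1)$, so it holds with $\beta=1/5$.

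Thus $Q\ge T^{\theta'-o(1)}$ for every $\theta'<\theta(P)$. Take the supremum over $P$ and $\theta'$. ∎

## 3 Discussion

### 3.1 Trade-offs among watermarks

For random keys and efficient generators, the tension observed in [1] is fundamental, but it is milder than a scan of the key suggests. For illustration, [1] reports an average potential of $0.28$ for Alpaca-7B. With $\alpha=0.28$ and $\delta=0.1$, Theorem 2(a) gives $\theta\approx0.59$, compared with exponent $2$ for random shifts.

Agnostic detection also has a computational price. In the extremal profile for Theorem 2(b), some tokens are fair bits and the others are determined by the prompt. The fair positions alone have exponent $1-\rho^2$. A detector that must cope with both kinds pays the larger exponent in the theorem.

### 3.2 Limitations

Our constants are far too large for deployment, and we report no experiments. The exact exponent concerns substitutions; Corollary 1 tolerates only a small additional rate of insertions and deletions.

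Theorem 3 constrains generators that read polynomially many key bits, but we do not claim that it is tight for them. It also does not cover a detector with a large precomputed index of the key. Determining the exact trade-off in these settings remains open.

## A Analysis of noisy addresses

### A.1 Proof of Lemma 5

We first construct the code. Put $n_0=\lfloor\varepsilon\log_2T\rfloor$. Since $L=O(\log T)$, for a small constant $c_0$ and $d_0=\lceil c_0L\rceil$ we have $\sum_{i<d_0}\binom Li<2^{n_0}$. Choose $v_1,\dots,v_L\in\mathbb F_2^{n_0}$ greedily, each avoiding all sums of fewer than $d_0$ earlier vectors. Any $d_0$ of them are linearly independent. The words $((-1)^{\langle x,v_\ell\rangle})_{\ell\le L}$ therefore form a suitable code.

Now condition on $\pi$. A nontrivial Fourier coefficient of the joint law of the $r$ vectors is indexed by sets $I_1,\dots,I_r\subset[m]$ with nonempty union $I$. Given the slots, the coefficient vanishes unless every position of $I$ is a slot. It also vanishes if $|I|\le d_0$, because the $r$ codewords are independent and each is $d_0$-wise uniform.

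Thus only sets $I$ with one position in each of $n>d_0$ blocks contribute. There are at most $\binom LnM^n2^{rn}$ corresponding coefficients. Each has magnitude at most $M^{-n}$, the probability that $I$ consists of slots. By Parseval's identity, the chi-square divergence from uniform is at most
$$\sum_{n>d_0}\binom Ln\Big(\frac{2^r}{M}\Big)^n\le\Big(2(2^r/M)^{c_0}\Big)^L\le T^{-6}.$$
Total variation is at most its square root. ∎

### A.2 Proof of Lemma 6

**Observation 1.** *In a single query, $Y\sim p$, and $(Y,Z)$ is independent of the orderings, the clocks and the slots used. Given all of these, the vectors $(\sigma_i^j)_j$ are independent across positions $i$. For $i>t_j$, the conditional mean of $\sigma^j_i$ is $\varphi_j(S_i,Y_i)/K$.*

*Proof.* Distinct plans use distinct sections, and a section is first read after it has been selected. We may therefore draw each plan's section in advance. Because of $\pi$, its sign vector is uniform and independent of its slots.

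Given the orderings, clocks and slots, the joint mass of the signs and $Y$ is $2^{-Km}$ times the product of (4) over $i$. Summing over the signs gives $p(Y)$, and conditioning on $Y$ gives the stated product law. Finally, $Z$ is computed from $(p,Y)$ with independent coins. ∎

For $T$ queries, fix the orderings and clocks. Consider an ideal experiment in which every sign vector is fresh and uniform. Its responses are ordinary samples.

At most $KT$ sections are used in the real experiment. We may assign them from an independent pool in order of first use. By Lemma 5, we can couple the first $r$ vectors of all these sections to ideal vectors, with failure probability at most $KT\cdot T^{-3}$.

When this coupling succeeds, the experiments agree until an address is used $r+1$ times. In the ideal experiment, Lemma 4 applies conditionally on the earlier responses. The probability of such a repetition is therefore at most
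$$K\binom T{r+1}T^{-r(1+\varepsilon)}\le KT^{1-r\varepsilon}\le KT^{-2}.$$
Adding the two errors proves the lemma. ∎

### A.3 Proof of Lemma 7

We need the following case of [12, Lemma 3], whose short proof we include.

**Observation 2.** *Let $f,g$ be positive distributions on a finite set, with independent $\mathrm{Exp}(1)$ clocks $E_w$. Let $W$ minimize $E_w/f(w)$, and let $R$ be its rank under $E_w/g(w)$. Then $W\sim f$ and $\mathbb E[R\mid W]\le1+f(W)/g(W)$.*

*Proof.* The minimum of independent exponentials has value $x\sim\mathrm{Exp}(1)$, independently of its location $W\sim f$. Given $(W,x)$, each other clock is $xf(w)$ plus a fresh exponential. It outranks $W$ with probability at most $xf(W)g(w)/g(W)$. Sum over $w$ and average over $x$. ∎

Condition on $(Y,Z)$ with $\widehat P\in\mathcal O$. All bounds below are uniform in this choice. Choose a filter with $\sum_i(\theta_0A_i-B_i)>3\gamma m$, where subscripts denote evaluation at position $i$.

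**Choosing the plan.** Between consecutive multiples of $m/C_0$, the partial sums change by at most $\gamma m$. The first such multiple $t$ at which they reach $\gamma m$ therefore satisfies
$$\sum_{i\le t}(\theta_0A_i-B_i)\ge\gamma m,\qquad\sum_{i>t}(\theta_0A_i-B_i)\ge\gamma m.\tag{7}$$
Since $A\ge0$ and $\log x\le x-1$, we have pointwise
$$\theta_0A-B\le A-B=\sum_uf(u\mid s,y)\log\frac{g(u\mid z)}{f(u\mid s)}\le\sum_ug(u\mid z)\big(e^{a(u,s,y)}-1\big).$$
Some letter $u$ therefore completes a plan $j$ with
$$\sum_{i>t}\varphi_j(S_i,Y_i)\psi_j(Z_i)\ge\gamma m/C_0^2.\tag{8}$$

**The detector finds the address.** Let $\bar A$ and $\bar B$ be the averages over $i\le t$. By (7), $t\bar A\ge\gamma m\ge2\Lambda$ and $0\le\bar B\le\theta_0\bar A$.

Define $b_d$ like $a_d$, using $b$ in place of $a$. Let $R_d$ be the detector's rank of $W_d$. Each group is a uniform sample without replacement. Given the group, its letters are independent draws from $f$. Hence $a_d$ and $b_d$ have means $k\bar A$ and $k\bar B$ and variances $O(k)$.

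Observation 2 gives $\mathbb E[R_d/(1+e^{b_d})]\le1$. Also,
$$(\log R_d-k\bar B)_+\le\frac{R_d}{1+e^{b_d}}+\log2+|b_d-k\bar B|.$$
It follows that
$$\mathcal E=\sum_{d\le t/k}\Big(|a_d-k\bar A|+(\log R_d-k\bar B)_+\Big)$$
has expectation $O(m/\sqrt k)=o(\log T)$. So $\mathcal E\le(\varepsilon/4)\log T$ with probability $1-o(1)$.

On this event, $\sum_da_d\ge2\Lambda-O(k)-\mathcal E\ge\Lambda$, so $D$ exists. Its minimality gives $Dk\bar A\le\Lambda+O(k)+\mathcal E$. Therefore
$$\sum_{d\le D}\log R_d\le Dk\bar B+\mathcal E\le\theta_0\Lambda+O(k)+2\mathcal E\le(\theta_0+2\varepsilon)\log T,$$
and the detector enumerates the generator's address.

**The test passes.** For the section and codeword that the generator used, the terms of (5) are $\sigma^j_{J_\ell}\psi_j(Z_{J_\ell})$. By Observation 1, they are independent given $(Y,Z)$. By (8), their total mean is at least
$$\frac{\gamma m}{KMC_0^2}=2\eta L.$$
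Hoeffding's inequality bounds the probability that (5) fails by $T^{-3}$. A union bound with the preceding event gives miss rate $o(1)$.

**Finite precision.** Generate the orderings by sorting uniform variables, and generate the clocks as negative logarithms of uniform variables. Round each uniform variable to the midpoint of its dyadic interval of length $2^{-\lceil\log_2T\rceil}$, and break ties lexicographically.

Lemmas 3, 4 and 6 and Observation 1 hold for every fixed value of these variables. Given $(Y,Z)$, the addresses and ranks depend on them through polylogarithmically many comparisons. Except with probability $O(T^{-1/2})$, rounding changes a given $\log E_{d,w}$ by $O(T^{-1/2})$. Both the uniform variables and the log-clocks have bounded densities. Thus no comparison changes, except with probability $o(1)$. ∎

## B Proof of Theorem 3

### B.1 An entropy inequality

The key position that both parties read may depend on the attack's randomness. We therefore need a version of (2) without the Markov condition. Put $\kappa=1-\theta'$.

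**Lemma 8.** *Under the assumptions on $P$ in Theorem 3, there is a constant $C_1$ such that, for every $m$, for $(S,Y,Z)\sim P^m$, and for every jointly distributed finite-valued $U$,*
$$I(U;Z)\le I(U;S)+\kappa I(U;Y\mid S)+C_1I(U;Z\mid X).\tag{9}$$
*Consequently,*
$$H(U\mid Z)\ge\theta'H(U\mid S)-C_1I(U;Z\mid X).\tag{10}$$

*Proof.* Inequality (10) follows from (9) and $I(U;Y\mid S)\le H(U\mid S)$.

**One token.** Draw $Z'$ from $P(\cdot\mid X)$ with fresh randomness. Let $q_U$ and $q'_U$ be the laws of $Z$ and $Z'$ given $U$, and put $\iota=I(U;Z\mid X)$. Then
$$I(U;Z)=I(U;Z')+\mathbb E\,\mathrm{KL}(q_U\|q'_U)+\mathbb E\sum_z(q_U-q'_U)(z)\log\frac{q'_U(z)}{P_Z(z)}.$$
The middle term is at most $\iota$ by data processing.

Both $q'_U$ and $P_Z$ are at least $w$, so the last sum is at most $\|q_U-q'_U\|_1\|q'_U-P_Z\|_1/w$. By Pinsker and Cauchy–Schwarz, its expectation is at most $(2/w)\sqrt{\iota I(U;Z')}$. Hence, for every $x\in(0,1)$,
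$$I(U;Z)\le(1+xw)I(U;Z')+\big(1+x^{-1}w^{-3}\big)\iota.\tag{11}$$

We have two bounds on $I(U;Z')$. The first is (2). The second is $I(U;Z')\le(1-w)I(U;X)$, since the channel can be simulated by ignoring its input with probability $w$. Averaging them with weights $1-x$ and $x$ gives
$$I(U;Z')\le(1-xw)I(U;S)+(1-\theta(P)+x)I(U;Y\mid S).$$
Substitute this into (11), and choose $x$ so small that $(1+xw)(1-\theta(P)+x)\le\kappa$. This proves (9) for $m=1$.

**Many tokens.** Let $\mathcal I\subset[m]$ include each position with probability $\kappa$, independently of everything else. Put $V_i=(S_i,Y_i)$ for $i\in\mathcal I$, and $V_i=(S_i,*)$ otherwise.

The variable $\Gamma_i=(V_{<i},Z_{>i})$ is independent of $(X_i,Z_i)$, so the one-token bound applies conditionally on it. Telescoping gives
$$I(U;Z)-I(U;V)=\sum_i\big[I(U;Z_i\mid\Gamma_i)-I(U;V_i\mid\Gamma_i)\big]\le C_1\sum_iI(U;Z_i\mid X_i,\Gamma_i).$$
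Independence across positions implies
$$I(U;Z_i\mid X_i,\Gamma_i)=I(U,\Gamma_i;Z_i\mid X_i)\le I(U,X,Z_{>i};Z_i\mid X_i)=I(U;Z_i\mid X,Z_{>i}).$$
The right sides sum to $I(U;Z\mid X)$.

The $Y_i$ are independent given $S$, so for each fixed $\mathcal I$,
$$I(U;Y_{\mathcal I}\mid S)\le\sum_{i\in\mathcal I}I(U;Y_i\mid S,Y_{<i}).$$
Averaging over $\mathcal I$ gives $I(U;V)\le I(U;S)+\kappa I(U;Y\mid S)$, which completes the proof. ∎

### B.2 Finding a common key position

We work under hypothesis (6), for an arbitrary open set $\mathcal O$. Taking $\mathcal O$ to be the set of all distributions recovers the hypothesis of Theorem 3. Call a run *successful* if the detector accepts or $\widehat P\notin\mathcal O$.

Write $p_S$ for the product model. Put
$$n=\lfloor\beta^2T/16\rfloor,\qquad\lambda=\frac{\beta n}{4G}.$$
We may assume $n\ge1$, since bounded $T$ can be absorbed into $C$. If the generator receives a query number, choose it uniformly and include it in the generator's coins.

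**Step 1: learn the frequently read positions.** Let $\mathcal G$ be the set of key positions that the generator reads. Consider a learner who knows $S$. As long as some unread position has probability greater than $1/\lambda$ of lying in $\mathcal G$, given $S$ and the bits the learner has read, it reads the first such position.

Each of its reads lies in $\mathcal G$ with conditional probability greater than $1/\lambda$, and $|\mathcal G|\le G$. So its expected number of reads is at most $\lambda G$.

Stop the learner after at most $n$ reads, and say that it *fails* if it would have continued. By Markov's inequality, it fails with probability at most $\beta/4$. Its transcript $\Pi$ takes at most $2^n$ values for each $S$.

**Step 2: the response is nearly independent of the transcript.** We claim that
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y\mid S,\Pi),p_S\big)\le\varepsilon_0+\beta/4.\tag{12}$$
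Fix $S$. For each transcript $h$, let $\mathcal D_h=\{y:\mathbb P(y\mid S,\Pi=h)>p_S(y)\}$. Submit $p_S$ a total of $T$ times and compute
$$\max_h\Big(\frac1T\sum_{t=1}^T\mathbf 1\{Y^{(t)}\in\mathcal D_h\}-p_S(\mathcal D_h)\Big)_+\in[0,1].$$
This statistic does not use the key. Under watermarking, taking $h=\Pi$ shows that its mean is at least the average total variation in (12) for this $S$.

For ordinary samples, Hoeffding's lemma and the subgaussian maximal inequality bound its mean by
$$\sqrt{\frac{\log(2^n+1)}{2T}}\le\sqrt{n/T}\le\beta/4.$$
The two means differ by at most $\varepsilon_0$. Averaging over $S$ proves (12).

**Step 3: resample the generator's other bits.** Let $\mathcal G'$ be the part of $\mathcal G$ that the learner did not read. Form $\xi'$ by resampling the bits at $\mathcal G'$.

Condition on $S$, $\Pi$ and the generator's entire run. Then $\xi'$ is uniform outside the learner's positions. Hence $\xi'$ is a uniform key independent of $S$, and it is independent of $(Y,\mathcal G')$ given $(S,\Pi)$. Also, $\Pi$ is a function of $(S,\xi')$.

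Using fresh randomness, maximally couple $Y$ to $Y^*\sim p_S$ conditionally on $(S,\Pi)$. Attack both texts with the same independent coins, obtaining $Z$ and $Z^*$. Then $(S,Y^*,Z^*)\sim P^m$ is independent of $\xi'$.

Run the detector on $(\xi,Z)$ and on $(\xi',Z^*)$ with the same coins. From now on, include those coins in $\xi'$. The second run is successful with probability at most $\varepsilon_1+e_0$. Let $\mathcal Q$ be the set of key positions it reads. Put $\mathcal G^*=\varnothing$ if the learner fails, and $\mathcal G^*=\mathcal G'$ otherwise.

If $Y=Y^*$ and only the first run is successful, the detector gave different answers on the same text. It must then have read a resampled bit. By (6) and (12),
$$\omega:=\mathbb P(\mathcal Q\cap\mathcal G^*\ne\varnothing)\ge\beta-\beta/4-\beta/4=\beta/2.$$

**Step 4: count entropy.** Let $U$ be the first position in $\mathcal Q\cap\mathcal G^*$, or $\bot$ if there is none. We have
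$$
\begin{aligned}
H(U\mid Z^*,\xi')&\le\log2+\omega\log Q,\\
H(U\mid S,\xi')&\ge\omega\log\lambda,\\
I(U;Z^*\mid S,Y^*,\xi')&\le\log(G+1).
\end{aligned}
$$
The first holds because $(Z^*,\xi')$ determines $\mathcal Q$. The second holds because, given $(S,\xi')$, each position lies in $\mathcal G^*$ with probability at most $1/\lambda$. For the third, $\mathcal G^*$ is independent of $Z^*$ given $(S,Y^*,\xi')$, and it leaves at most $G+1$ possibilities for $U$.

Apply (10) conditionally on $\xi'$, average, and divide by $\omega$:
$$\log Q\ge\theta'\log\lambda-\frac2\beta\big(C_1\log(G+1)+\log2\big).$$
Since $\lambda\ge\beta^3T/(128G)$, the theorem follows. ∎

## C Proof of Theorem 2

Let
$$h(x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}$$
be the relative entropy of a sign with mean $x$ from a uniform sign. Both upper bounds use the following observation.

**Observation 3.** *For every bounded vector-valued function $F(S,Y)$,*
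$$\theta(P)\,\mathbb E\|F-\mathbb E[F\mid S]\|^2\le\mathbb E\|F-\mathbb E[F\mid Z]\|^2.$$

*Proof.* It suffices to treat each coordinate. Let $U$ be a sign with conditional mean $xF$. Then
$$I(U;X\mid Z)=\mathbb E\big[h(xF)-h(x\mathbb E[F\mid Z])\big],$$
and the same identity holds with $S$ in place of $Z$. Divide the inequality of Definition 3 by $x^2/2$ and let $x\to0$. ∎

Below, $\alpha_P\ge\alpha$ is the potential of $P$.

### C.1 Adversarial substitutions

**Upper bound.** Let $e_y$ be the basis vector of token $y$. For $t\in[0,1]$, take $F=e_Y-(1-t)S$. Then
$$\mathbb E\|F-\mathbb E[F\mid S]\|^2=\mathbb E\|e_Y-S\|^2=\alpha_P.$$
We bound the right side of Observation 3 using the estimator $te_Z$. Its error is
$$F-te_Z=(1-t)(e_Y-S)+t(e_Y-e_Z).$$
Since $\langle e_Y-S,e_Y-e_Z\rangle=\mathbf 1\{Y\ne Z\}-S(Y)+S(Z)$, we obtain
$$\mathbb E\|F-te_Z\|^2=(1-t)^2\alpha_P+2t\,\mathbb P(Y\ne Z)+2t(1-t)\,\mathbb E[S(Z)-S(Y)].$$
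Under (3), this gives $\theta(P)\le(1-t)^2+2t\delta/\alpha$. Take $t=1-\delta/\alpha$. Without the third condition, $t=1$ gives $\theta(P)\le2\delta/\alpha$.

**Lower bound.** With probability $2\alpha$, let $S$ be uniform on two fixed tokens, which the attack swaps with probability $\delta/(2\alpha)$. Otherwise let $S$ be a point mass and $Z=Y$. This profile satisfies (3) with equality.

Put $\rho=1-\delta/\alpha$. Since $h(\rho x)\le\rho^2h(x)$, every Markov $U$ has $I(U;Z\mid S)\le\rho^2I(U;Y\mid S)$. Hence
$$I(U;X\mid Z)\ge I(U;Y\mid S,Z)=I(U;Y\mid S)-I(U;Z\mid S)\ge(1-\rho^2)I(U;Y\mid S).$$
This proves part (a). ∎

### C.2 Random substitutions

Identify the tokens with $\pm1$.

**Upper bound.** Put $\mu=\mathbb E[Y\mid S]$, so that $\mathbb E(Y-\mu)^2=2\alpha_P$. Take $F=Y-(1-t\rho)\mu$. Then
$$F-tZ=(1-t\rho)(Y-\mu)-t(Z-\rho Y).$$
The two terms are orthogonal, so Observation 3 gives
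$$\theta(P)\le(1-t\rho)^2+\frac{t^2(1-\rho^2)}{2\alpha}.$$
Minimizing over $t$ gives the claimed value.

**Lower bound.** Put $v=2\alpha$. Let $S$ be uniform with probability $v$, and otherwise a point mass at a uniform token. Define
$$\kappa=\frac{v\rho^2}{1-\rho^2+v\rho^2},\qquad\text{so that}\qquad\frac v\kappa+1-v=\rho^{-2}.$$

We first show that
$$\cosh(x/\kappa)^\kappa\le1+\frac{\cosh x-1}{\kappa}.\tag{13}$$
Call the two sides $F_1$ and $F_2$. Differentiation gives
$$F_1''=F_1+(\kappa^{-1}-1)\cosh(x/\kappa)^{\kappa-2},\qquad F_2''=F_2+\kappa^{-1}-1.$$
Thus $\Phi=F_2-F_1$ satisfies $\Phi''\ge\Phi$ and $\Phi(0)=\Phi'(0)=0$. For $x\ge0$,
$$\Phi(x)=\int_0^x\sinh(x-y)\,(\Phi''-\Phi)(y)\,dy\ge0.$$
Since $\Phi$ is even, (13) follows.

Now let $U-X-Z$ be a Markov chain, and let $\nu$ be the law of $(S,Y,Z)$ given a value of $U$. Apply the Gibbs variational inequality first to $Y$ given $S$, and then to $S$. For every real $t$,
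$$
\begin{aligned}
t\rho\,\mathbb E_\nu Y-\kappa\,\mathbb E_\nu\mathrm{KL}(\nu_{Y\mid S}\|S)-\mathrm{KL}(\nu_S\|P_S)
&\le\log\big(v\cosh(t\rho/\kappa)^\kappa+(1-v)\cosh(t\rho)\big)\\
&\le\log\big(1+\rho^{-2}(\cosh(t\rho)-1)\big)\\
&\le\log\cosh t.
\end{aligned}
$$
The second step uses (13), and the third compares power series.

Since $P_Z$ is uniform, $\mathrm{KL}(\nu_Z\|P_Z)=\sup_t\{t\rho\,\mathbb E_\nu Y-\log\cosh t\}$. Taking this supremum and averaging over $U$ gives
$$I(U;Z)\le I(U;S)+\kappa I(U;Y\mid S).$$
By (2), $\theta(P)\ge1-\kappa$, which proves part (b). ∎
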